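# Long Barzilai–Borwein Steps in Small Trust Regions: Convergence of TRishBB v1 on Smooth Nonconvex Finite Sums

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known guarantees for the stochastic trust-region framework TRishBB keep every steplength below a threshold of order $1/L$, where $L$ is the Lipschitz constant of the gradient. We remove this restriction for the same-batch variant TRishBB v1 on possibly nonconvex objectives that are bounded below and have a bounded, uniformly continuous Hessian. Steplengths may reach any prescribed multiple of $1/L$, provided that the radius parameter is small enough and the two lower steplength safeguards are at most $1/(2L)$. We prove an $O(1/K)$ bound on the average squared gradient norm and, under the Polyak–Łojasiewicz condition, a linear rate. Both hold on every sample path, for arbitrary gradient and secant errors, up to a term proportional to the squared errors. For independent mini-batches of $L$-smooth components, a variance bound controls both errors. The constants are dimension-free. They grow at most like $\chi^{2m+O(1)}$, where $\chi$ is the ratio of the extreme steplengths and $m$ is the cycle length, and the coefficient of $m$ is optimal for the limiting accuracy.

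**Keywords:** stochastic trust-region algorithms; finite-sum optimization; Barzilai–Borwein step length; nonconvex optimization; Polyak–Łojasiewicz condition.

# 1. Introduction

Consider the finite-sum problem

$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

with differentiable components. Barzilai and Borwein (BB) [3] take as steplength the reciprocal of a curvature measured along the previous step. If $\nabla f$ is $L$-Lipschitz, this steplength can be far larger than $1/L$, and $f$ need not decrease.

For large $N$, gradients are estimated on mini-batches. The Trust-Region-ish (TRish) method [4, 5] controls the resulting steps by a radius that depends on three parameters, $\alpha$ and $\gamma_1\ge\gamma_2$. TRishBB [1, 2] adds a BB parameter $\mu_k\ge\mu_{\min}$ to its model. For unbiased estimates with variance at most $M_g$, the main result of [1] assumes

$$\alpha\le\frac{\gamma_2}{8\gamma_1^2L},\qquad \mu_{\min}\ge\frac45\alpha\gamma_1. \tag{2}$$

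It bounds the limiting average of $\mathbb E\|\nabla f(x_k)\|^2$ by $(16\gamma_1^2/\gamma_2^2-1)M_g$. Under the Polyak–Łojasiewicz (PL) condition with constant $c$, it bounds the limiting optimality gap by the same quantity divided by $2c$. Condition (2) forces all steplengths below $1/(8L)$, so it excludes the long steps for which the BB rule was designed.

We prove both kinds of guarantee with long steps, for the variant TRishBB v1 and $f\in C^2$. Let the steplengths lie in $[a,b]$ with $a\le 1/L$. We replace the bound on $bL$ by a bound on $b$ times the *variation* of the Hessian over distance $\alpha$, assuming also $\alpha\gamma_2\le1/(2L)$ and $\mu_{\min}\le1/L$. Theorems 1 and 2 allow arbitrary errors. Theorems 3 and 4 treat independent mini-batches of smooth components. Theorem 5 shows that the noise amplification in these bounds is real. The conclusions are false for general choices of $\mu_k$, so the proof must use the BB formula.

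Section 2 recalls the algorithm, Section 3 contains the analysis, Section 4 gives worst-case examples, and Section 5 concludes. Three lemmas are proved in the Appendix.

**Notation.**

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $u_\pm=\max\{\pm u,0\}$. Functions of symmetric matrices are defined spectrally. The symbol $\mathbb E_k$ denotes expectation given the batches drawn before iteration $k$. The letter $C$, with or without a subscript, denotes a positive constant depending only on the cycle length $m$. Without a subscript, its value may change between occurrences.

## 1.1 Related Work and Motivation

Our starting point is [1]. The TRishBB framework, with three variants and an analysis for biased and unbiased gradients, is also presented by Bellavia, Morini and Yousefi [2]. A condition of the form (2) already appears in Curtis and Shi [5]. For the related clipped stochastic gradient method, [6] determines the limiting accuracy when steplengths are small. Stochastic BB steps were combined with variance reduction for strongly convex problems in [7].

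For exact gradients, the BB method is well understood on strongly convex quadratics [8, 9, 10]. Recent work gives its sharp asymptotic rate [11] and a Lyapunov function built from the two extreme spectral components [12]. The cyclic BB method converges locally near a minimizer with positive definite Hessian [13]. Other methods obtain global convergence by changing the steplength rule [15, 16].

The closest result is that of Burdakov, Dai and Huang [14]. They cap the norm of the BB step and prove global R-linear convergence for a small cap. They assume exact gradients, strong convexity, and a Hessian that is Lipschitz at the minimizer. Their argument confines the iterates to a neighborhood of that minimizer. Here there may be no minimizer, the Hessian may be indefinite, and one large error can eject the iterates from any neighborhood.

We borrow several ideas. Comparing low and high spectral components goes back to [8, 9]. The observation that a capped step is safe when the gradient is large is from [14]. Measuring progress at an auxiliary point is familiar from perturbed iterate analysis [17] and from Moreau envelopes [18]. Our contribution is a merit function that decreases over each BB cycle, up to the errors, for indefinite and changing Hessians.

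# 2. The Stochastic Trust-Region-ish Algorithm

## 2.1 Trust-Region-ish Formulation

Let $f_{\mathcal N_k}$ be the average of the components in a batch $\mathcal N_k$, and let $g_k=\nabla f_{\mathcal N_k}(x_k)$. TRishBB minimizes $g_k^\top s+\|s\|^2/(2\mu_k)$ over $\|s\|\le\Delta_k$, where

$$\Delta_k=\begin{cases}\alpha\gamma_1\|g_k\|,&\|g_k\|<1/\gamma_1,\\ \alpha,&1/\gamma_1\le\|g_k\|\le1/\gamma_2,\\ \alpha\gamma_2\|g_k\|,&\|g_k\|>1/\gamma_2.\end{cases}$$

The update is

$$x_{k+1}=x_k+s_k,\qquad s_k=-\eta_kg_k,\qquad \eta_k=\min\{\mu_k,\Delta_k/\|g_k\|\},$$

where the last ratio is read as $\alpha\gamma_1$ if $g_k=0$. In particular,

$$\|s_k\|\le\max\{\alpha,\alpha\gamma_2\|g_k\|\}. \tag{3}$$

## 2.2 TRishBB v1

Fix $m\ge1$ and $0<\mu_{\min}\le\mu_0\le\mu_{\max}$. When $k$ is a multiple of $m$, the method sets

$$y_k=\nabla f_{\mathcal N_k}(x_{k+1})-g_k,\qquad \mu_{k+1}=\max\Big\{\mu_{\min},\min\Big\{\frac{\|s_k\|^2}{|s_k^\top y_k|},\mu_{\max}\Big\}\Big\}.$$

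A positive number divided by zero is read as $+\infty$. If $s_k=0$, or if $k$ is not a multiple of $m$, then $\mu_{k+1}=\mu_k$. Thus, for every multiple $k$ of $m$ and $k<j\le k+m$,

$$\eta_j\le\mu_{\min}\quad\text{or}\quad \eta_j\,s_k^\top y_k\le\|s_k\|^2. \tag{4}$$

Put $b=\min\{\alpha\gamma_1,\mu_{\max}\}$, and let $a\in(0,1/L]$ be a deterministic lower bound on the steplengths. Then

$$a\le\eta_k\le b,\qquad \chi:=b/a\ge\max\{1,bL\}.$$

The choice $a=\min\{\alpha\gamma_2,\mu_{\min},1/L\}$ is always valid. With it, our results also cover the update written without the absolute value.

If every $\nabla f_i$ is $L$-Lipschitz, the BB ratio above is at least $1/L$, and we may take $a=\min\{\alpha\gamma_2,\mu_0,1/L\}$. In this case, (2) and $\mu_0\ge\alpha\gamma_1$ imply that the iterates coincide with those of first-order TRish.

# 3. Convergence Analysis

**Assumption 1 (Smoothness).** The function $f$ is $C^2$, $f^\star=\inf f$ is finite, and $\|\nabla^2f(x)\|\le L$ for all $x$.

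**Assumption 2 (Polyak–Łojasiewicz).** For some $c\in(0,L]$ and all $x$, we have $2c(f(x)-f^\star)\le\|\nabla f(x)\|^2$.

When Assumption 2 is not made, we set $c=0$, so that its inequality remains true. For $r\in[0,\infty]$, define

$$\omega(r)=\sup\{\|\nabla^2f(x)-\nabla^2f(x')\|:\|x-x'\|\le r\}.$$

Subdividing segments gives $\omega(tr)\le\lceil t\rceil\omega(r)$. Our bounds involve

$$\Gamma=C_\Gamma\,\chi^{2m+37},\qquad \theta=\min\{ac,\chi^{-2}\}/C_\theta .$$

The constant $C_\theta$ is fixed in Appendix A.3, and $C_\Gamma$ is then taken sufficiently large. No other constant depends on $C_\Gamma$.

**Assumption 3 (Parameters).** We have $\mu_{\min}\le1/L$, and at least one of the following holds:

- (i) $\alpha\gamma_2L\le\frac12$ and $\Gamma\,b\,\omega(\alpha)\le1$;
- (ii) $\Gamma\,b\,\omega(\infty)\le1$.

Condition (i) is the main case. Suppose the Hessian is uniformly continuous. Fix $\mu_{\min},\mu_0,\mu_{\max}$ and the products $\alpha\gamma_2\le1/(2L)$ and $\alpha\gamma_1$, with $bL$ as large as desired. Then (i) holds for all sufficiently small $\alpha$, and the threshold does not depend on the noise or on a target accuracy. Condition (ii) allows any $\alpha$ on nearly quadratic objectives.

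Write $X_k=\|\nabla f(x_k)\|$, $\xi_k=g_k-\nabla f(x_k)$ and $G_0=f(x_0)-f^\star$. Smoothness and the identity $2\nabla f(x_k)^\top g_k=X_k^2+\|g_k\|^2-\|\xi_k\|^2$ give the standard estimate

$$f(x_{k+1})-f(x_k)\le-\frac a2X_k^2+\frac b2\|\xi_k\|^2+\frac{\eta_k}2(\eta_kL-1)\|g_k\|^2. \tag{5}$$

This settles the short-step regime. If $bL\le1$ and $\mathbb E\|\xi_k\|^2\le M_g$, then (5) yields the limiting bounds $\chi M_g$ and $\chi M_g/(2c)$. Under (2) we can take $\chi\le5\gamma_1/(4\gamma_2)$, so these imply the bounds quoted in Section 1. The difficulty lies in the last term of (5) when $bL>1$.

## 3.1 Analysis with Biased Stochastic Gradients

This subsection makes no assumption on how the batches are chosen. For multiples $k$ of $m$, define the secant error

$$\zeta_k=y_k-\big(\nabla f(x_{k+1})-\nabla f(x_k)\big),$$

and put $\zeta_k=0$ otherwise. Let

$$\sigma_k^2=\|\xi_k\|^2+\|\zeta_k\|^2,\qquad U_k^2=\sum_{j=k}^{k+m}X_j^2,\qquad S_k^2=\sum_{j=k}^{k+m}\sigma_j^2 .$$

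Long steps amplify directions of large positive curvature, so we filter these directions out. Set $p=m+14$ and

$$w(u)=\frac1{1+u_+^p},\qquad h(u)=\frac{u_+^{p-1}}{1+u_+^p},\qquad W(A)=w(bA),\qquad R(A)=b\,h(bA).$$

For symmetric $A$ with $\|A\|\le L$, these matrices commute with $A$ and satisfy

$$W=I-AR,\qquad 0\preceq R\preceq bI,\qquad \tfrac12\chi^{-p}I\preceq W\preceq I. \tag{6}$$

The first lemma says that, after filtering, a BB cycle behaves on average like a sequence of short steps.

**Lemma 1.** Let $A$ be symmetric with $b\|A\|\le\chi$, and let $W=W(A)$. Take any $\eta_0,\dots,\eta_m\in(0,b]$ and any vectors $g_0,\dots,g_m$. Put

$$e_j=g_{j+1}-(I-\eta_jA)g_j,\quad D_j=\eta_j\|Wg_j\|^2,\quad \bar\eta=\max_{1\le j\le m}\eta_j,\quad \tau=1+\frac1{8p}.$$

If $\bar\eta\,g_0^\top Ag_0\le\tau\|g_0\|^2+Z$ with $Z\ge0$, then

$$\sum_{j=1}^m\eta_j^2(Wg_j)^\top A(Wg_j)\le\frac32\sum_{j=1}^mD_j+\frac18\sum_{j=0}^mD_j+b\Big(Z+\chi\sum_{j=0}^{m-1}\|e_j\|^2\Big). \tag{7}$$

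*Proof.* See Appendix A.1.

Define $F_k=f(x_{k+1})-f^\star$ and

$$\Phi_k(A)=f\big(x_{k+1}-R(A)\nabla f(x_{k+1})\big)-f^\star+\frac{\eta_k}8\|W(A)g_k\|^2,\qquad \Phi_k=\Phi_k(\nabla^2f(x_k)).$$

These nonnegative quantities are used only in the analysis. Smoothness, $bL\le\chi$ and (6) give

$$X_{k+1}\le X_k+\chi\|g_k\|,\qquad f(x_{k+1})-f(x_k)\le Cb\chi(X_k^2+\sigma_k^2), \tag{8}$$

$$|\Phi_k-F_k|\le2b\chi\,(X_{k+1}^2+\|g_k\|^2). \tag{9}$$

**Lemma 2.** Suppose Assumption 1 holds and $\mu_{\min}\le1/L$. Let $k$ be a multiple of $m$, and set $\varrho_k=(m+3)b\chi(U_k+S_k)$. There is $C_0$ such that $C_0\chi^{2p+4}b\,\omega(\varrho_k)\le1$ implies

$$\Phi_{k+m}\le\Big(1-\frac{ac}{256}\Big)\Phi_k-\frac{a}{512\chi^{2p}}U_k^2+Cb\chi^2S_k^2. \tag{10}$$

*Proof.* See Appendix A.2.

The hypothesis of Lemma 2 may fail when gradients or errors are large. The trust region lets us remove it.

**Lemma 3.** Under Assumptions 1 and 3, there are numbers $\Psi_k\ge0$, each lying between $F_k$ and $\Phi_k$, such that for every multiple $k$ of $m$,

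$$\Psi_{k+m}\le(1-m\theta)\Psi_k-\frac{a}{C\chi^{2p}}U_k^2+Cb\chi^2S_k^2. \tag{11}$$

Moreover, $m\theta\le\frac12$.

*Proof.* See Appendix A.3.

Since $|\Psi_k-F_k|\le|\Phi_k-F_k|$ and $X_0^2\le2LG_0$, inequalities (8) and (9) imply

$$\Psi_0\le C(\chi^4G_0+b\chi^3\sigma_0^2), \tag{12}$$

$$f(x_K)-f^\star\le\Psi_k+Cb\chi(U_k^2+S_k^2)\qquad(k<K\le k+m). \tag{13}$$

**PL case.**

**Theorem 1.** Under Assumptions 1–3, every run of TRishBB v1 satisfies, for all $K\ge1$,

$$f(x_K)-f^\star\le\Gamma\Big[(1-\theta)^KG_0+\frac\theta c\sum_{j=0}^{K+m}(1-\theta)^{K-j}\sigma_j^2\Big]. \tag{14}$$

In particular, $f(x_K)\to f^\star$ whenever $\sigma_j\to0$. If $\mathbb E\sigma_j^2\le M$ for all $j$, then $\limsup_K\mathbb E[f(x_K)]-f^\star\le2\Gamma M/c$.

*Proof.* Choose the multiple $k$ of $m$ with $k<K\le k+m$. Since $\Psi_{k+m}\ge0$, (11) gives $aU_k^2\le C\chi^{2p}(\Psi_k+b\chi^2S_k^2)$. By (13),

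$$f(x_K)-f^\star\le C\chi^{2p+2}(\Psi_k+b\chi^2S_k^2).$$

Iterate (11), using $\frac12\le1-m\theta\le(1-\theta)^m$, and insert (12). Each $\sigma_j$ occurs in at most two cycles, so

$$f(x_K)-f^\star\le C\chi^{2p+6}(1-\theta)^KG_0+C\chi^{2p+5}b\sum_{j=0}^{K+m}(1-\theta)^{K-j}\sigma_j^2 .$$

Because $ac\le1$, the definition of $\theta$ gives

$$b\le C\chi^3\theta/c. \tag{15}$$

This proves (14), since $\Gamma=C_\Gamma\chi^{2p+9}$. The other claims follow because the geometric weights $\theta(1-\theta)^{K-j}$ sum to at most $2$. ∎

**General nonconvex case.**

**Theorem 2.** Under Assumptions 1 and 3, every run of TRishBB v1 satisfies, for all positive multiples $K$ of $m$,

$$\frac1K\sum_{j=0}^K\|\nabla f(x_j)\|^2\le\Gamma\Big[\frac{G_0}{aK}+\frac1K\sum_{j=0}^K\sigma_j^2\Big].$$

*Proof.* Sum (11) over $k=0,m,\dots,K-m$. Using $\Psi_k\ge0$ and (12), we get $\sum_{j\le K}X_j^2\le C\chi^{2p+4}\big(G_0/a+\sum_{j\le K}\sigma_j^2\big)$. ∎

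## 3.2 Analysis with Unbiased Stochastic Gradients

For independent batches, no separate hypothesis on the secant errors is needed.

**Assumption 4 (Unbiased oracle).** Every $\nabla f_i$ is $L$-Lipschitz. Each batch $\mathcal N_k$ is independent of the earlier ones. For every fixed $x$, the estimate $\nabla f_{\mathcal N_k}(x)$ is unbiased and

$$\mathbb E\|\nabla f_{\mathcal N_k}(x)-\nabla f(x)\|^2\le M_g+M_r\|\nabla f(x)\|^2,$$

where $M_g\ge0$ and $0\le M_r\le1/\Gamma$.

Bounded variance is the case $M_r=0$. The bound cannot be applied directly at $x_{k+1}$, because that point depends on $\mathcal N_k$.

**Lemma 4.** Under Assumption 4, $\mathbb E_k\sigma_k^2\le27\chi^2(M_g+M_rX_k^2)$.

*Proof.* Write $s_k=-\psi(g_k)$, where the radial map $\psi$ is determined by $\mu_k$. Its profile $\phi$, defined by $\|\psi(g)\|=\phi(\|g\|)$, is continuous and piecewise linear. Each slope equals $0$ or $\phi(r)/r$, and $\phi(r)/r\le b$. Hence $\psi$ is $b$-Lipschitz.

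The point $\hat x=x_k-\psi(\nabla f(x_k))$ is determined by the earlier batches. It satisfies $\|x_{k+1}-\hat x\|\le b\|\xi_k\|$ and $\|\nabla f(\hat x)\|\le2\chi X_k$. The map $e=\nabla f_{\mathcal N_k}-\nabla f$ is $2L$-Lipschitz, so

$$\|\zeta_k\|\le\|e(x_{k+1})-e(x_k)\|\le\|e(\hat x)\|+3\chi\|\xi_k\|.$$

Thus $\sigma_k^2\le2\|e(\hat x)\|^2+19\chi^2\|\xi_k\|^2$. Now apply Assumption 4 at $\hat x$ and at $x_k$. ∎

Each quantity below takes finitely many values, so its expectation is finite. Lemma 4 gives $\mathbb ES_k^2\le C\chi^2(M_g+M_r\mathbb EU_k^2)$. Since $M_r\le1/\Gamma$, the terms containing $M_r$ can be absorbed in (11) and (12). We obtain

$$\mathbb E\Psi_{k+m}\le(1-m\theta)\mathbb E\Psi_k-\frac a{C\chi^{2p}}\mathbb EU_k^2+Cb\chi^4M_g,\qquad \mathbb E\Psi_0\le C(\chi^4G_0+b\chi^5M_g). \tag{16}$$

**PL case.**

**Theorem 3.** Under Assumptions 1–4, TRishBB v1 satisfies, for all $K\ge1$,

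$$\mathbb E[f(x_K)]-f^\star\le\Gamma\Big[(1-\theta)^KG_0+\frac{M_g}c\Big].$$

*Proof.* For multiples $k$ of $m$, iterating (16) and using (15) gives

$$\mathbb E\Psi_k\le C\chi^4(1-\theta)^kG_0+C\chi^7M_g/c.$$

Inequality (16) also gives $a\,\mathbb EU_k^2\le C\chi^{2p}(\mathbb E\Psi_k+b\chi^4M_g)$. For $k<K\le k+m$, (13) therefore yields

$$\mathbb E[f(x_K)]-f^\star\le C\chi^{2p+2}(\mathbb E\Psi_k+b\chi^4M_g)\le C\chi^{2p+9}\big[(1-\theta)^KG_0+M_g/c\big].\qquad∎$$

**General nonconvex case.**

**Theorem 4.** Under Assumptions 1, 3 and 4, TRishBB v1 satisfies, for all positive multiples $K$ of $m$,

$$\frac1K\sum_{j=0}^K\mathbb E\|\nabla f(x_j)\|^2\le\Gamma\Big[\frac{G_0}{aK}+M_g\Big].$$

*Proof.* Summing (16) gives $\sum_{j\le K}\mathbb EX_j^2\le C\chi^{2p+6}(G_0/a+KM_g)$. ∎

When $M_g=0$, Theorem 3 gives linear convergence to $f^\star$ with fixed parameters and a fixed batch size. For sampling with replacement, $M_g$ and $M_r$ scale inversely with the batch size. Theorem 4 then gives a mean squared gradient norm of $\varepsilon^2$ after $O(\varepsilon^{-2})$ iterations with batches of size $O(\varepsilon^{-2})$. Neither the radius nor the steplengths need to shrink with $\varepsilon$.

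# 4. Worst-Case Examples

## 4.1 Role of the Hypotheses

**The BB rule is needed.** Let $f(x)=Lx^2/2$, with exact gradients, $\alpha\gamma_2L\le\frac12$ and $\alpha\gamma_1L\ge2$. Condition (i) holds because $\omega=0$. The constant choice $\mu_k=\alpha\gamma_1$, which gives first-order TRish, alternates between $\pm\alpha/2$ when started at $\alpha/2$. Theorems 1–4 therefore fail for general $\mu_k$.

**A condition on the Hessian variation is needed.** Let $b=\alpha\gamma_1=\mu_0=\mu_{\max}$ and

$$f(x)=\frac{\alpha^2}{2\pi b}\sin\frac{2\pi x}\alpha .$$

Here $b\,\omega(\alpha)=4\pi$. With exact gradients and $x_0=0$, TRishBB v1 produces $x_k=-k\alpha$, $y_k=0$ and $f'(x_k)=1/\gamma_1$ for all $k$, however small $\gamma_2$ is.

## 4.2 Sensitivity to the Cycle Length $m$

**Theorem 5.** Let $\kappa\ge16$, $\mu_{\min}\le1/\kappa$ and $\mu_0=\mu_{\max}=1\le\alpha\gamma_2$. There is a quadratic finite sum on $\mathbb R^2$ for which uniform single-sample batches satisfy Assumptions 1–4 with $c=1$, $L=\chi=\kappa$, $M_r=0$ and $M_g>0$, and for which TRishBB v1 started at $0$ satisfies

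$$\liminf_{K\to\infty}\frac1K\sum_{j=0}^K\mathbb EX_j^2\ge\frac{\chi^{2m-1}}CM_g,\qquad \limsup_{K\to\infty}\mathbb E[f(x_K)]-f^\star\ge\frac{\chi^{2m-2}}CM_g.$$

*Proof.* Let $A=\operatorname{diag}(1,\kappa)$, $v=(1,\kappa^{-1/2})^\top$ and $f_i(x)=\frac12x^\top Ax+v_i^\top x$. Take $v_1=-v_2=v$ and $v_i=0$ for $i>2$. Then $\omega=0$, $\zeta_k=0$, $\eta_k=\mu_k\in[1/\kappa,1]$ and $M_g=2\|v\|^2/N\le4/N$.

Call an iteration *quiet* if its sampled index exceeds $2$. Suppose the $T$ iterations preceding $k$ are quiet. Applying (14) to the run that remains quiet from then on gives $f(x_k)-f^\star\le2\Gamma(1-\theta)^T$. Fix $T$, independently of $N$, so that this implies $X_k\le\frac14\kappa^{-1/2}$. Take $N=4(T+m)$.

Let $k\ge T$ be a multiple of $m$. Consider the event that $k$ is the only iteration in $[k-T,k+m]$ that is not quiet. Its probability is

$$\frac2N\Big(1-\frac2N\Big)^{T+m}\ge\frac1N\ge\frac{M_g}4.$$

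On this event, the coordinates of $g_k$ satisfy $|g_k^{(1)}|\ge\frac12$ and $\frac34\le\kappa^{1/2}|g_k^{(2)}|\le\frac54$. Hence $g_k^\top Ag_k\le8\|g_k\|^2$ and $\mu_{k+1}\ge\frac18$. Since $\eta_k\kappa\ge1$, we also have $|\partial_2f(x_{k+1})|\ge\frac12\kappa^{-1/2}$.

Each of the next $m$ steps multiplies this last quantity by $\mu_{k+1}\kappa-1\ge\kappa/16$. Therefore

$$\mathbb EX_{k+m+1}^2\ge\frac{M_g}{16\kappa}\Big(\frac\kappa{16}\Big)^{2m}.$$

Averaging over $k$ proves the first claim. The second follows from $f-f^\star\ge\|\nabla f\|^2/(2\kappa)$. ∎

The example also applies under condition (i). By (14), all $g_k$ are uniformly bounded. After scaling $v$ down they stay below $1/\gamma_1$ in norm, so the runs are unchanged if $\alpha\gamma_2$ is lowered to $1/(2\kappa)$. Then $\chi=2\kappa$.

# 5. Conclusion

We extended the PL and nonconvex guarantees for TRishBB v1 to steplengths that exceed $1/L$ by an arbitrary factor. Under Assumption 3, the variation of the Hessian across the trust region takes the place of its size in the condition on the longest step. Long steps amplify the noise by $\chi^{2m+O(1)}$ in the worst case, even with independent sampling.

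The constants are large, and we have not optimized the additive term $37$. The results therefore do not certify the parameter values used in the experiments of [1]. Our treatment of bias measures the size of the errors, and it does not subsume the angle-type oracle condition in [1].

**Future work.**

The variants v2 and v3 need not satisfy (4), so they are not covered here. It would also be useful to find the exact exponents in the limiting accuracy and in Assumption 3.

# Appendix A. Proofs of the Lemmas

## A.1 Proof of Lemma 1

Replace $(A,\eta_j,b)$ by $(\bar\eta A,\eta_j/\bar\eta,b/\bar\eta)$. This preserves the hypotheses and divides both sides of (7) by $\bar\eta$. We may thus assume $\bar\eta=\eta_i=1\le b$ for some $i\in\{1,\dots,m\}$. Put

$$\rho=\eta_0,\qquad \bar\rho=\max\{1,\rho\},\qquad \beta=\bar\rho\,b^{-p}\le1.$$

Work in an orthonormal eigenbasis of $A$. For one basis vector with eigenvalue $t\in[-\chi,\chi]$, let $u_j$ and $\epsilon_j$ be the coordinates of $g_j$ and $e_j$. Then $u_{j+1}=(1-\eta_jt)u_j+\epsilon_j$. Write

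$$w=w(bt),\qquad E=\sum_{j<m}|\epsilon_j|,\qquad Q=w^2\sum_{j=0}^m\eta_ju_j^2+t_-\sum_{j=1}^m\eta_j^2u_j^2 .$$

Sums over $t$ run over the basis.

Let $H$ and $-J$ be the contributions of $t>\frac32$ and $t<0$ to the left side of (7). That side is at most $\frac32\sum_{j=1}^mD_j+H-J$. Moreover, $J\ge0$ and $\sum_tQ=\sum_{j=0}^mD_j+J$. It suffices to prove

$$H\le\frac18\sum_tQ+Z+\chi\sum_{j<m}\|e_j\|^2. \tag{17}$$

*Large eigenvalues.* Let $t>\frac32$ and $r=\max\{1,t-1\}$. The recursion gives $|u_j|\le r^{m-1}(\bar\rho t|u_0|+E)$ for $1\le j\le m$. Since $r/t\le1-1/(2t)$,

$$m(r/t)^{m-1}\le\sum_{l\ge0}(r/t)^l\le2t.$$

Using $w\le(bt)^{-p}$ and $p=m+14$, we obtain

$$w^2t\sum_{j=1}^m\eta_j^2u_j^2\le2m(r/t)^{2m-2}t^{-28}(\beta^2tu_0^2+E^2)\le\frac\vartheta m(\beta^2tu_0^2+E^2), \tag{18}$$

where $\vartheta=8(2/3)^{26}<1/4700$.

*The BB inequality.* The hypothesis reads $\sum_t(t-\tau)u_0^2\le Z$. Since $\tau\le\frac98$, we have $t-\tau\ge t/4$ for $t>\frac32$. Hence

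$$\sum_{t>3/2}tu_0^2\le4\sum_{t<\tau}(\tau-t)u_0^2+4Z. \tag{19}$$

*Small eigenvalues.* We claim that for $t<\tau$,

$$\beta^2(\tau-t)u_0^2\le138mQ+108\chi E^2. \tag{20}$$

If $t\le0$, then $w=1$ and $1-\eta_jt\ge1$, so $|u_0|\le|u_i|+E$. The left side of (20) is at most $3(1+|t|)u_i^2+6\chi E^2\le3Q+6\chi E^2$.

If $0<t<\tau$, put $t'=\max\{t,1/b\}\le\tau$ and $P=\max\{1,\rho t\}$. Then $(bt')^{-p}\le2w$. Also $\bar\rho t'\le\tau P$, because $\rho\le b$. Consequently,

$$\beta=\bar\rho t'\,(t')^{p-1}(bt')^{-p}\le2\tau^pwP.$$

Since $\tau^{2p}\le e^{1/4}$, the left side of (20) is at most $6w^2P^2u_0^2$. There are two possibilities.

- If $|1-\rho t|<\frac12$, then $P\le\frac32$ and $\rho\ge\frac49$. Hence $P^2u_0^2\le6\eta_0u_0^2$.
- Otherwise $P\le3|1-\rho t|$, so $P|u_0|\le3(|u_1|+|\epsilon_0|)$. Summing $u_j-u_{j+1}=\eta_jtu_j-\epsilon_j$ over $1\le j<i$ and using $\eta_i=1$ gives $|u_1|+|\epsilon_0|\le\tau\sum_{j=1}^m\eta_j|u_j|+E$. By Cauchy–Schwarz, $P^2u_0^2\le23m\sum_{j=1}^m\eta_ju_j^2+18E^2$.

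Both possibilities give (20).

Finally, $\sum_tE^2\le m\sum_{j<m}\|e_j\|^2$. Combining (18)–(20) yields

$$H\le552\vartheta\sum_tQ+4\vartheta Z+432\vartheta\chi\sum_{j<m}\|e_j\|^2,$$

which implies (17). ∎

## A.2 Proof of Lemma 2

Let $A=\nabla^2f(x_k)$, $W=W(A)$, $R=R(A)$ and $\ell=\omega(\varrho_k)$. Define

$$z_j=x_j-R\nabla f(x_j),\qquad q_j=Wg_j,\qquad D_j=\eta_j\|q_j\|^2,\qquad D=\sum_{j=k}^{k+m}D_j.$$

For $k\le j\le k+m+1$, we have $\|x_j-x_k\|\le(m+1)b(U_k+S_k)$ and, by (8), $\|z_j-x_j\|\le2b\chi(U_k+S_k)$. All these points lie in the ball of radius $\varrho_k$ about $x_k$, on which $\|\nabla^2f-A\|\le\ell$.

Put $\varepsilon=2b\ell\chi^p$, so that $b\ell\|g_j\|\le\varepsilon\|q_j\|$ by (6). Take $C_0$ large enough that $9\varepsilon\chi\le\frac1{128}$ and $b\ell\le\frac1{16p}$.

*Step 1: one iteration.* For $k\le j\le k+m$, write $\nabla f(x_{j+1})-\nabla f(x_j)=As_j+r_j$, where $\|r_j\|\le\ell\|s_j\|$. Since $W=I-AR$,

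$$z_{j+1}-z_j=Ws_j-Rr_j=-\eta_j(q_j+v_j),\qquad\|v_j\|\le\varepsilon\|q_j\|.$$

Similarly, $\|\nabla f(z_j)-W\nabla f(x_j)\|\le b\ell X_j$, so

$$\|\nabla f(z_j)-q_j\|\le\varepsilon\|q_j\|+2\|\xi_j\|. \tag{21}$$

With $d=z_{j+1}-z_j$, these bounds give

$$\nabla f(z_j)^\top d\le-(1-3\varepsilon)D_j+4\eta_j\|q_j\|\|\xi_j\|,$$

$$\tfrac12d^\top Ad\le\tfrac12\eta_j^2q_j^\top Aq_j+\tfrac32\varepsilon\chi D_j,\qquad \tfrac\ell2\|d\|^2\le2\varepsilon D_j.$$

Taylor's formula and Young's inequality now yield

$$f(z_{j+1})-f(z_j)\le-D_j+\tfrac12\eta_j^2q_j^\top Aq_j+\big(7\varepsilon\chi+\tfrac1{128}\big)D_j+512b\|\xi_j\|^2. \tag{22}$$

*Step 2: one cycle.* We apply Lemma 1 to $g_k,\dots,g_{k+m}$ with $Z=4p\chi^2\|\zeta_k\|^2$. If $\bar\eta\le\mu_{\min}\le1/L$, its hypothesis is immediate. Otherwise, substitute $y_k=As_k+r_k+\zeta_k$ in (4) and divide by $\eta_k^2$. This gives

$$\bar\eta\,g_k^\top Ag_k\le(1+b\ell)\|g_k\|^2+\chi\|g_k\|\|\zeta_k\|\le\tau\|g_k\|^2+Z.$$

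The residuals are $e_j=r_j+\xi_{j+1}-\xi_j$, and $b\|r_j\|^2\le\varepsilon^2D_j$. Half of the last term in (7) is therefore at most $2\varepsilon\chi D+Cb\chi^2S_k^2$. Summing (22) over $k<j\le k+m$, we get

$$f(z_{k+m+1})-f(z_{k+1})\le-\tfrac14(D-D_k)+\tfrac5{64}D+Cb\chi^2S_k^2.$$

Add $\frac18(D_{k+m}-D_k)\le\frac18D-\frac14D_k$ to obtain

$$\Phi_{k+m}(A)\le\Phi_k-\tfrac3{64}D+Cb\chi^2S_k^2. \tag{23}$$

*Step 3: changing the Hessian.* We use a classical Fourier argument; see [19]. The functions $h,h',h''$ are square integrable. By Plancherel's theorem and Cauchy–Schwarz, $h(u)=\int\hat h(s)e^{\mathrm isu}\,ds$ with $\int(1+|s|)|\hat h(s)|\,ds\le C$. For symmetric matrices, $\|e^{\mathrm isA}-e^{\mathrm isA'}\|\le|s|\|A-A'\|$. With $A'=\nabla^2f(x_{k+m})$, this and (6) give

$$\|R(A')-R\|\le Cb^2\ell,\qquad\|W(A')-W\|\le C\chi b\ell.$$

The points at which $f$ is evaluated in $\Phi_{k+m}(A)$ and $\Phi_{k+m}(A')$ lie within distance $bX_{k+m+1}$ of $x_{k+m+1}$. On that ball, $\|\nabla f\|\le2\chi X_{k+m+1}$. Hence

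$$|\Phi_{k+m}-\Phi_{k+m}(A)|\le C\chi b^2\ell\,(X_{k+m+1}^2+\|g_{k+m}\|^2).$$

We have $X_{k+m+1}\le2\chi\|g_{k+m}\|+S_k$ and $b\|g_{k+m}\|^2\le4\chi^{2p+1}D$. The right side is thus at most $C\chi^{2p+4}b\ell(D+bS_k^2)$. For large $C_0$, (23) gives

$$\Phi_{k+m}\le\Phi_k-\tfrac2{64}D+Cb\chi^2S_k^2. \tag{24}$$

*Step 4: lower bounds on $D$.* By (6),

$$aU_k^2\le8\chi^{2p}D+2aS_k^2.$$

By (21), $2c(f(z_{k+1})-f^\star)\le\|\nabla f(z_{k+1})\|^2\le8(D_{k+1}/a+S_k^2)$. Since $ac\le1$,

$$ac\,\Phi_k\le4D+4aS_k^2.$$

Using each of these two bounds for one half of the negative term in (24) proves (10). ∎

## A.3 Proof of Lemma 3

Assume first condition (i). Write $\nu=\alpha L$, $U=U_k$ and $S=S_k$. By (3), for $k\le j\le k+m$,

$$|X_{j+1}-X_j|\le L\|s_j\|\le\nu+\tfrac12(X_j+S). \tag{25}$$

Consecutive values of $X_j+2(\nu+S)$ therefore differ by a factor of at most $2$. Hence $U\le C(X_{k+1}+\nu+S)$.

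If $\eta_jL>1$, then $\eta_j>\alpha\gamma_2$, and (3) gives $\|s_j\|\le\alpha$. The last term of (5) is then at most $L\alpha^2/2\le b\nu^2/2$. Otherwise that term is nonpositive. Summing (5) over $k<j\le k+m$ gives a constant $C_1\ge1$ with

$$F_{k+m}\le F_k-\frac a{C_1}U^2+C_1b(\nu^2+S^2).$$

Set $C_\theta=256mC_1$ and $\delta=m\theta$. By (9), any number $\Psi_k$ between $F_k$ and $\Phi_k$ is at most $F_k+4b\chi(U^2+S^2)$. Since $2cF_k\le U^2$, it follows that $\delta\Psi_k\le a(U^2+S^2)/(4C_1)$. Thus

$$F_{k+m}\le F_k-\delta\Psi_k-\frac{3a}{4C_1}U^2+C_1b\nu^2+2C_1bS^2. \tag{26}$$

Define constants, independent of $k$, by

$$T_1^2=4C_1^2\chi\nu^2,\qquad B=26b\chi T_1^2,\qquad T_2^2=8C_1B/a.$$

Let $\Psi_k$ be the projection of $\Phi_k$ onto $[F_k-B,F_k+B]$. It lies between $F_k$ and $\Phi_k$. Note that $2\nu\le T_1\le T_2$ and

$$C_1b\nu^2=\frac{aT_1^2}{4C_1},\qquad 2B=\frac{aT_2^2}{4C_1}\le Cb\chi^2\nu^2. \tag{27}$$

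*Case 1: $S>\nu$ or $U>T_2$.* By (27),

$$C_1b\nu^2+2B\le\frac a{2C_1}U^2+Cb\chi^2S^2.$$

Since $\Psi_{k+m}-\Psi_k\le F_{k+m}-F_k+2B$, (26) implies (11).

In the remaining cases, $\varrho_k\le(m+3)b\chi(T_2+\nu)\le C\chi^{7/2}\alpha$. Hence $\omega(\varrho_k)\le C\chi^{7/2}\omega(\alpha)$, and Lemma 2 applies by condition (i).

*Case 2: $S\le\nu$ and $U\le T_1$.* Both $\|g_k\|$ and $\|g_{k+m}\|$ are at most $2T_1$. By (25), both $X_{k+1}$ and $X_{k+m+1}$ are at most $3T_1$. Inequality (9) shows that $\Psi_k=\Phi_k$ and $\Psi_{k+m}=\Phi_{k+m}$. Now (10) implies (11).

*Case 3: $S\le\nu$ and $T_1<U\le T_2$.* Let $Y=-aU^2/(C\chi^{2p})+Cb\chi^2S^2$ with $C$ sufficiently large. By (26), (27) and (10),

$$F_{k+m}\le F_k-\delta\Psi_k+Y,\qquad\Phi_{k+m}\le(1-\delta)\Phi_k+Y.$$

If $\Psi_k=F_k+B$, then $\Psi_{k+m}\le F_{k+m}+B\le(1-\delta)\Psi_k+Y$. Otherwise $\Psi_k=\max\{F_k-B,\Phi_k\}$, and

$$\Psi_{k+m}\le\max\{F_{k+m}-B,\Phi_{k+m}\}\le(1-\delta)\Psi_k+Y.$$

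This proves (11) under condition (i).

Under condition (ii), Lemma 2 applies to every cycle. Take $\Psi_k=\Phi_k$ and the same $C_\theta$. ∎
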